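# The Exact Error Exponent of Bootstrapped Best-of-N

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority-of-the-Bests (MoB) resamples $N$ outputs of a language model to estimate the answer distribution of Best-of-$m$, and returns the mode of the estimate. Rakhsha et al. (2025) proved that this estimate is consistent, without a rate, under conditions on the tails of the rewards. We remove those conditions and determine the exact worst-case error exponent. For every $m$ and $N$, with $K$ possible answers, an $\ell_1$ error of at least $\epsilon$ has probability at most $2^K e^{-NI_m(\epsilon)}$. Here $I_m(\epsilon)$ is the least relative entropy between two coins whose probabilities of $m$ heads in a row differ by $\epsilon/2$. A two-answer instance matches this bound up to a factor polynomial in $N/m$. The proof rests on a sharp extension of the Chernoff–Hoeffding inequality from sample means to bootstrapped Best-of-$m$. We also cover data-dependent $m$, show that the sample complexity is minimax optimal, and find MoB's exact worst-case exponent for missing the mode.

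## 1 Introduction

A common way to spend computation at inference time is to generate many outputs and aggregate their answers. Self-consistency (SC) returns the most frequent answer (Wang et al., 2023). Best-of-N (BoN) returns the answer of the output that a reward model scores highest (Cobbe et al., 2021).

Majority-of-the-Bests (Rakhsha et al., 2025) combines the two. It draws resamples of size $m$ from a pool of $N$ outputs, keeps the best output of each, and takes a vote. The vote shares $\hat\pi_{m,N}$ estimate the answer distribution $\pi_m$ of Best-of-$m$. The main theorem of that paper states that

$$\mathbb P\big(\|\hat\pi_{m,N}-\pi_m\|_1\ge\epsilon\big)\to0 \tag{1}$$

when $m\to\infty$ and $m/N\to0$. It requires a fixed finite answer set and regular reward tails. It gives no rate, so it cannot say how much resampling gains over voting among disjoint blocks of $m$ outputs, the baseline called BoN+SC.

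In this paper, we determine how large the probability in (1) can be. Over all joint distributions of rewards and $K\ge 2$ answers, its worst-case value is

$$\exp\big(-(1+o(1))\,N I_m(\epsilon)\big)\qquad\text{whenever } Km/N\to0,$$

for an explicit function $I_m$. The upper bound holds at every finite $m$ and $N$, with no assumption on the rewards and no bias correction. For every $m\ge2$, the underlying tail inequality has a strictly larger exponent than Hoeffding's blocking argument provides, and that exponent cannot be increased.

## 2 Background

Fix a prompt. Each output has an answer $Z$ in a countable set and a real reward $R$. We call the joint distribution of $(Z,R)$ an *instance*, and outputs are independent draws from it. To break ties in reward, each output receives an independent uniform key when it is generated. The answer of the best of $m$ outputs has distribution $\pi_m$.

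We write $\pi(\varphi)=\sum_z\pi(z)\varphi(z)$, $\bar x=1-x$, and

$$\mathrm{kl}(q\|p)=q\log\frac qp+\bar q\log\frac{\bar q}{\bar p},$$

with the usual conventions at $0$ and $1$.

**Bootstrapping.** Let $Z_{[1]},\dots,Z_{[N]}$ be the answers in increasing order of reward. The best of $m$ draws with replacement from the pool has answer distribution

$$\hat\pi_{m,N}(z)=\sum_{k=1}^N\Big[\Big(\frac kN\Big)^m-\Big(\frac{k-1}N\Big)^m\Big]\,\mathbb I[Z_{[k]}=z]. \tag{2}$$

MoB returns a maximizer of (2). The same weights occur in bagged nearest neighbors (Biau et al., 2010).

**Existing guarantees.** Rakhsha et al. derive (1) from the $m$-out-of-$n$ theory of Bickel et al. (1997). For each answer, they compare the reward distribution given that answer with the reward distribution given its complement. The two must have different right endpoints, or have continuous, strictly increasing distribution functions with a convergent tail ratio.

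The closest later work concerns estimating the *accuracy* of BoN. Fitas (2026) finds the minimax order of the squared error, in which the number of generated outputs enters as $m/N$. Sarkar and Baichoo (2026) find leading constants for that error and construct simultaneous confidence bands of optimal order. These results concern second moments and orders of magnitude, and they do not give the exponent in (1). Wang, Zhu and Hu (2026) obtain asymptotic exponents for votes whose weights are fixed functions of the reward. Such votes are sums of independent terms, whereas the weights in (2) depend on ranks.

The standard tool for tails is the blocking argument of Hoeffding (1963, Section 5). For BoN+SC, and for resampling without replacement, it bounds the probability that a mean $p$ is estimated as at least $q>p$ by $\exp(-\lfloor N/m\rfloor\,\mathrm{kl}(q\|p))$. Ai et al. (2026) remove the floor from bounds of this type. Blocking identifies the order $N/m$ of the exponent, but it gives resampling no credit over disjoint blocks.

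## 3 Motivation: Perfectly Separated Rewards

For $p\in(0,1)$, define the *separated instance* $T_p$ as follows. With probability $p^{1/m}$, the answer is $z_1$ and the reward is uniform on $(0,1)$. Otherwise the answer is $z_2$ and the reward is uniform on $(1,2)$. Best-of-$m$ returns $z_1$ only if all $m$ outputs have that answer. Therefore

$$\pi_m(z_1)=p,\qquad \hat\pi_{m,N}(z_1)=(X/N)^m,\qquad X\sim\mathrm{Bin}(N,p^{1/m}).$$

This gives two ways for an answer of probability $p$ to receive a vote share of at least $q>p$. It can be the low-reward answer of $T_p$, or the high-reward answer of $T_{\bar p}$. By Cramér's theorem, the more likely of these two events has exponential rate

$$J_m(q,p)=\min\Big\{\mathrm{kl}\big(q^{1/m}\,\big\|\,p^{1/m}\big),\ \mathrm{kl}\big(\bar q^{\,1/m}\,\big\|\,\bar p^{\,1/m}\big)\Big\}. \tag{3}$$

A general instance can interleave its answers along the reward axis in any manner, and a deviation can disturb all of these layers at once. We show that no such instance has a smaller exponent.

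## 4 Sharp Tail Bounds for the Bootstrap

### 4.1 Deviations of a Single Score

**Theorem 1.** *Take any instance, any integers $m,N\ge1$, and any function $\varphi$ from answers to $[0,1]$. Let $p=\pi_m(\varphi)$. For every $q\in(p,1]$,*

$$\mathbb P\big(\hat\pi_{m,N}(\varphi)\ge q\big)\le e^{-NJ_m(q,p)}.$$

*For $q\in[0,p)$, the same bound holds for $\mathbb P(\hat\pi_{m,N}(\varphi)\le q)$.*

By Section 3, the exponent is optimal for every $m$ and all $p\ne q$ in $(0,1)$. The case $m=1$ is Theorem 1 of Hoeffding (1963). We also show that, for such $p$ and $q$,

$$\mathrm{kl}(q\|p)\le mJ_m(q,p)\le2\,\mathrm{kl}(q\|p), \tag{4}$$

and that the first inequality is strict when $m\ge2$.

The proof, in Appendix A, removes the best output and inducts on $N$. Verifying a candidate tail bound by induction is a classical method (Dubins and Savage, 1965; Bentkus, 2004), and our induction step involves a linear betting factor of the kind used by Waudby-Smith and Ramdas (2024). The difficulty is that the induction moves between the two branches of (3). Their competition resembles that between quasi-cliques and quasi-stars in Ahlswede and Katona (1978).

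### 4.2 Deviations of the Estimated Distribution

For $\epsilon\in(0,2)$, define

$$I_m(\epsilon)=\inf\big\{\mathrm{kl}(\beta\|\alpha):\ \alpha,\beta\in[0,1],\ |\beta^m-\alpha^m|=\epsilon/2\big\}.$$

Equivalently, $I_m(\epsilon)$ is the infimum of $J_m(p+\epsilon/2,p)$ over $0<p<1-\epsilon/2$. By (4) and Pinsker's inequality,

$$\epsilon^2/2\le I_1(\epsilon)\le mI_m(\epsilon)\le2I_1(\epsilon). \tag{5}$$

Our main result is the following sharp form of (1).

**Theorem 2.** *Let $\epsilon\in(0,2)$.*

*(i) For all $m,N\ge1$ and every instance with at most $K$ answers,*

$$\mathbb P\big(\|\hat\pi_{m,N}-\pi_m\|_1\ge\epsilon\big)\le2^Ke^{-NI_m(\epsilon)}\le2^Ke^{-N\epsilon^2/(2m)}.$$

*On an arbitrary countable answer set, if some $K$ answers have total $\pi_m$-probability at least $1-\tau$, the same bounds hold for an error of at least $\epsilon+2\tau$.*

*(ii) There is $c_\epsilon>0$, depending only on $\epsilon$, such that whenever $m/N\le c_\epsilon$, some separated instance satisfies*

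$$\mathbb P\big(\|\hat\pi_{m,N}-\pi_m\|_1\ge\epsilon\big)\ge c_\epsilon\sqrt{m/N}\;e^{-NI_m(\epsilon)}.$$

Thus (1) holds uniformly over all instances as soon as $Km/N\to0$. In that regime, (5) shows that both prefactors are negligible on the exponential scale. For $m=1$, part (i) is essentially the inequality of Weissman et al. (2003), whose union bound over sets of answers we reuse.

### 4.3 Data-Dependent Subsample Size $m$

MoB can select $m$ from the data by the rule of Bickel and Sakov (2008). Statement (1) does not cover such a choice. The next result allows any choice below a cap $M$ and keeps the exponent of the cap.

**Theorem 3.** *For every instance with at most $K$ answers, $K\ge2$, and all $M,N\ge1$, $\epsilon\in(0,2)$ and $\gamma\in(0,1)$,*

$$\mathbb P\Big(\max_{1\le m\le M}\|\hat\pi_{m,N}-\pi_m\|_1\ge\epsilon+\gamma\Big)\le2^K\Big(1+\frac{12}\gamma\Big)e^{-NI_M(\epsilon)}.$$

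For fixed $K$, it follows that $\|\hat\pi_{\hat m,N}-\pi_{\hat m}\|_1\to0$ in probability for every rule with $\hat m/N\to0$ in probability. This includes the Bickel–Sakov rule when its candidates are capped at some $M=o(N)$.

## 5 Selection Error and Limits on Improvement

We now ask how often MoB misses the mode of $\pi_m$, and whether another method could do much better. An instance has *margin* $\Delta$ if the probability of the mode of $\pi_m$ exceeds that of every other answer by at least $\Delta$. Put

$$E_m(\Delta)=\mathrm{kl}\Big(2^{-1/m}\,\Big\|\,\big(\tfrac{1+\Delta}2\big)^{1/m}\Big),\qquad A_\Delta=\min\Big\{\frac1{\log2},\ \frac{1+\Delta}{1-\Delta}\Big\}.$$

**Theorem 4.** *For each $\Delta\in(0,1)$ there is $c_\Delta>0$ such that the following hold.*

*(i) For all $m,N$, on every instance with $K$ answers and margin $\Delta$, MoB misses the mode with probability at most $(K-1)e^{-NE_m(\Delta)}$.*

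*(ii) If $m/N\le c_\Delta$, then on some two-answer instance with margin $\Delta$, MoB misses the mode with probability at least $c_\Delta\sqrt{m/N}\,e^{-NE_m(\Delta)}$.*

*(iii) If $m/N\le c_\Delta$, then every selection rule based on $N$ outputs misses the mode, on some two-answer instance with margin $\Delta$, with probability at least $c_\Delta\sqrt{m/N}\,e^{-A_\Delta NE_m(\Delta)}$.*

So no rule improves MoB's worst-case exponent by more than a factor $1/\log2\approx1.44$, and the factor tends to $1$ for small margins. The picture for estimation is similar.

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following hold for every $\epsilon\le1/16$ and every estimator of $\pi_m$ from $N$ outputs.*

*(i) Let $K\ge2$ and $\delta\le1/8$. If the $\ell_1$ error is below $\epsilon$ with probability at least $1-\delta$ on all instances with at most $K$ answers, then $N\ge c\,m\,(K+\log(1/\delta))/\epsilon^2$.*

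*(ii) There is $c_\epsilon>0$, depending only on $\epsilon$, such that if $m/N\le c_\epsilon$, then on some separated instance the error is at least $\epsilon$ with probability at least $c_\epsilon\sqrt{m/N}\,e^{-(1+C\epsilon)NI_m(\epsilon)}$.*

By Theorem 2, a budget $N\ge2m(K\log2+\log(1/\delta))/\epsilon^2$ suffices for the bootstrap. Its sample complexity is therefore minimax optimal up to an absolute constant. The construction behind part (i) hides the signal in the top $1/m$ of the rewards, as Fitas (2026) does for accuracy.

## 6 Numerical Comparison

Table 1 evaluates the selection exponents per $m$ generated outputs, in the limit $m\to\infty$. On a two-answer instance with gap $\Delta$, BoN+SC has the binomial exponent $-\frac12\log(1-\Delta^2)$. With $b=\log2$, the other two rows equal $b\log(b/a)-b+a$. For MoB, $a=\log\frac2{1+\Delta}$. For the ceiling obtained in the proof of Theorem 4(iii), $a=\log\frac2{1-\Delta}$.

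**Table 1.** Worst-case selection exponents per $m$ outputs. Larger is better.

| | $\Delta=0.2$ | $\Delta=0.5$ | $\Delta=0.8$ |
|---|---|---|---|
| BoN+SC | 0.0204 | 0.1438 | 0.5108 |
| MoB | 0.0292 | 0.2041 | 0.7180 |
| Ceiling for any rule | 0.0297 | 0.2127 | 0.7773 |

At these margins, MoB's exponent exceeds that of BoN+SC by about 40%, and no rule can gain a further 9%.

## 7 Conclusion and Future Work

We replaced the asymptotic consistency theorem for MoB with a finite-sample bound that needs no assumption on the rewards and has the exact worst-case exponent. The extremal instances vary with $m$, and a particular instance may be easier. Our guarantees concern $\pi_m$ and its mode, which need not be the correct answer. Two questions remain open: whether the uncapped Bickel–Sakov rule is consistent here, and which selection rule has the best exponent at a fixed margin.

## List of Appendices

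- Appendix A analyzes the exponent $J_m$ and proves Theorem 1.
- Appendix B proves Theorems 2 and 3.
- Appendix C proves Theorems 4 and 5.

## A The Tail Inequality

Write $s=1/m$. For $p,q\in(0,1)$, define

$$L(q,p)=\mathrm{kl}(q^s\|p^s),\qquad w(q,p)=\frac{q^s-p^s}{q-p}\cdot\frac{1-p}{1-p^s},$$

with $w$ extended continuously to $q=p$. Differentiation gives

$$\Lambda(q,p):=-m\,\partial_pL(q,p)=\frac{q^s-p^s}{p(1-p^s)}=\frac{q-p}{p\bar p}\,w(q,p).$$

For $p<q$, the two branches of $J=J_m$ are $J^+(q,p)=L(q,p)$ and $J^-(q,p)=L(\bar q,\bar p)$. Put $\lambda^+(q,p)=\Lambda(q,p)$ and $\lambda^-(q,p)=-\Lambda(\bar q,\bar p)$. Both are positive and increasing in $q$, and

$$mJ^\pm(q,p)=\int_p^q\lambda^\pm(q,x)\,dx. \tag{A.1}$$

In particular, each branch increases in $q$ and decreases in $p$.

For $m\ge2$, we call the branch $+$ *active* if $J^+\le J^-$, and the branch $-$ active otherwise. The symbols $\lambda$ and $\partial_qJ$ refer to the active branch. For $m=1$, we have $w\equiv1$, the branches coincide, and Theorem 1 is Hoeffding's inequality. We therefore assume $m\ge2$ throughout Appendix A.

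### A.1 Behavior of the Two Branches

**Lemma 1.** *The function $w(q,x)$ is strictly decreasing in each argument, and $1<w(q,x)<q^{s-1}$.*

*Proof.* Monotonicity in $q$ follows from the strict concavity of $x^s$. For the second argument, write $q=e^{-2b}$, $x=e^{-2a}$ and $h(y)=\sinh(sy)/\sinh y$. Then

$$w(q,x)=e^{(1-s)b}\,h(a-b)/h(a).$$

For $y\ne0$ we have $|\sinh(sy)|<s|\sinh y|$, so

$$(\log h)''(y)=\frac1{\sinh^2y}-\frac{s^2}{\sinh^2(sy)}<0.$$

Since $b>0$, the ratio $h(a-b)/h(a)$ strictly increases in $a$, and hence strictly decreases in $x$. The bounds are the limits $w(1-,x)=1$ and $w(q,0+)=q^{s-1}$. ∎

We have $\mathrm{kl}(q\|p)=\int_p^q\frac{q-x}{x\bar x}\,dx$, and one of $q,\bar q$ is at least $1/2$. So Lemma 1 and (A.1) give (4).

Lemma 1 also shows that the ratio

$$\rho(q,x)=\frac{w(q,x)}{w(\bar q,\bar x)},$$

which equals $\lambda^+(q,x)/\lambda^-(q,x)$ for $x<q$, is strictly decreasing in each argument. It satisfies

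$$\rho(\tfrac12,\tfrac12)=1,\qquad\rho(q,0+)=\frac{q^s}{m(1-\bar q^s)}, \tag{A.2}$$

$$m(J^+-J^-)(q,p)=\int_p^q\big(\rho(q,x)-1\big)\,\lambda^-(q,x)\,dx. \tag{A.3}$$

**Lemma 2.** *Let $0<p<q<1$.*

*(i) If $J^+\le J^-$, then $q>1/2$.*

*(ii) If $J^-\le J^+$, then $\lambda^+>\lambda^-$ and $\bar q^s>1-1/m$.*

*(iii) For fixed $p$, the active value $\lambda(q,p)$ is increasing in $q$ and is at least $(q-p)/(p\bar p)$.*

*Proof.* (i) If $q\le1/2$, then $\rho(q,x)>1$ for all $x<q$, so (A.3) is positive.

(ii) If $\rho(q,p)\le1$, then (A.3) is negative. Hence $1<\rho(q,p)<\rho(q,0+)$. By (A.2), $m(1-\bar q^s)<q^s<1$.

(iii) Suppose that $+$ is active at $q$, and let $q<q'<1$. We show that $+$ is active at $q'$. Since (A.3) is nonpositive, there is $x_0\in[p,q)$ such that $\rho(q,x)>1$ on $(p,x_0)$ and $\rho(q,x)<1$ on $(x_0,1)$. The function

$$\chi(x)=\frac{\lambda^-(q',x)}{\lambda^-(q,x)}=1+\frac{(1-q)^s-(1-q')^s}{(1-x)^s-(1-q)^s}$$

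is positive and increasing on $[p,q)$. Write (A.3) for $q'$, use $\rho(q',x)\le\rho(q,x)$, and discard the negative contribution of $(q,q')$. This gives

$$m(J^+-J^-)(q',p)\le\int_p^q\big(\rho(q,x)-1\big)\chi(x)\,\lambda^-(q,x)\,dx\le\chi(x_0)\,m(J^+-J^-)(q,p)\le0.$$

So, as $q$ increases, the active branch changes at most once, from $-$ to $+$. At the change $J^+=J^-$, and $\lambda$ jumps upward by (ii). Elsewhere it increases because $\lambda^\pm$ do. The lower bound follows from $w>1$. ∎

### A.2 A Differential Inequality

For fixed $p$ and $g\in[0,1]$, define

$$D_g(q)=J(q,p)+m(g-q)\,\partial_qJ(q,p),\qquad\ell_g(\lambda)=g\log(1+\bar p\lambda)+\bar g\log(1-p\lambda).$$

**Lemma 3.** *For $0<p<q<1$, we have $\lambda(q,p)<1/p$ and $D_g(q)\le\ell_g(\lambda(q,p))$.*

*Proof.* We first prove two statements about $L=L(q,p)$ and $\Lambda=\Lambda(q,p)$, where now $p$ may lie on either side of $q$:

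$$\exp(L-mq\,\partial_qL)=1-p\Lambda,\qquad\exp(L+m\bar q\,\partial_qL)\le1+\bar p\Lambda. \tag{A.4}$$

We claim these under either of the following conditions:

- (a) $q\ge1/2$;
- (b) $q<p$ and $q^s\ge1-1/m$.

Put

$$\alpha=p^s,\quad\beta=q^s,\quad r=\frac{1-\beta}{1-\alpha},\quad\theta=\frac\beta{\alpha r},\quad\kappa=q^{s-1}.$$

Then $L=\log r+\beta\log\theta$ and $m\,\partial_qL=\kappa\log\theta$. Also $1-p\Lambda=r$ and $\Lambda=r\,\alpha^{1-m}(\theta-1)$. These formulas give the identity in (A.4), and they reduce the inequality to

$$\theta^\kappa-1\le(\theta-1)\,\alpha^{1-m}. \tag{A.5}$$

Let $y=1/\beta-1$ and $H(x)=(1+xy)^{m-1}$. Since $1/\alpha-1=\theta y$, we have $\alpha^{1-m}=H(\theta)$. The polynomial $H$ has nonnegative coefficients, $H(0)=1$, and $H(1)=\kappa$.

*Case $\kappa\le2$, which includes (a).* Bernoulli's inequality gives $\theta^{\kappa-1}\le1+(\kappa-1)(\theta-1)$. Multiplying by $\theta$ yields

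$$\theta^\kappa-1\le(\theta-1)\big(1+(\kappa-1)\theta\big).$$

By convexity, $H(\theta)\le1+(\kappa-1)\theta$ for $\theta\le1$, and the reverse holds for $\theta\ge1$. In both cases (A.5) follows.

*Case $\kappa>2$.* Then (b) holds, so $\theta<1$ and $h_1:=H'(0)=(m-1)y\le1$. Consequently $\kappa\le e<3$. Bernoulli's inequality for $\theta^{\kappa-2}$, multiplied by $\theta^2$, yields

$$\theta^\kappa-1\le(\theta-1)\big(1+\theta+(\kappa-2)\theta^2\big).$$

Bounding all higher powers of $\theta$ by $\theta^2$, we also have

$$H(\theta)\le1+h_1\theta+(\kappa-1-h_1)\theta^2\le1+\theta+(\kappa-2)\theta^2.$$

Since $\theta-1<0$, (A.5) follows. This proves (A.4).

Now return to $p<q$. If $+$ is active, Lemma 2(i) gives condition (a) at $(q,p)$. If $-$ is active, Lemma 2(ii) gives condition (b) at $(\bar q,\bar p)$. In either case, (A.4) yields

$$e^{D_0(q)}\le1-p\lambda,\qquad e^{D_1(q)}\le1+\bar p\lambda.$$

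The first inequality shows that $\lambda<1/p$. The lemma follows because $D_g=gD_1+\bar gD_0$. ∎

### A.3 Removing the Best Output

For $p\in(0,1)$ and real $q\le p$, redefine $J^\pm$, $J$, $\lambda$ and $D_g$ to be zero. This convention applies only in Sections A.3 and A.4. Let $V_n(q,p)=e^{-nJ(q,p)}$ for $q<1$, and $V_n(q,p)=0$ for $q\ge1$.

**Lemma 4.** *Let $p\in(0,1)$, $q<1$ and $g\in[0,1]$. For $n\ge2$, put $q_g=g+(q-g)\big(\frac n{n-1}\big)^m$. Then*

$$V_{n-1}(q_g,p)\le V_n(q,p)\,\big[1+(g-p)\lambda(q,p)\big].$$

*For $n=1$, the same holds with $\mathbb I[g\ge q]$ on the left.*

*Proof.* If $q\le p$, the right side equals $1$. So assume $q>p$ and write $\lambda=\lambda(q,p)$. The bracket is positive by Lemma 3. We will use the following consequence of Jensen's inequality:

$$\ell_g(x)\le\log\big(1+(g-p)x\big)\qquad(0\le x<1/p).$$

For $n=1$, only $g\ge q$ needs checking. In that case,

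$$J(q,p)=D_q(q)\le\ell_q(\lambda)\le\log(1+(q-p)\lambda)\le\log(1+(g-p)\lambda).$$

For $n\ge2$, we may assume $q_g<1$. Consider the path $Q(t)=g+(q-g)(n/t)^m$ for $t\in[n-1,n]$. It joins $q_g$ to $q$ and satisfies $tQ'(t)=m(g-Q(t))$. The function $tJ(Q(t),p)$ is continuous and piecewise $C^1$, so

$$nJ(q,p)-(n-1)J(q_g,p)=\int_{n-1}^nD_g(Q(t))\,dt\le\int_{n-1}^n\ell_g(\lambda_t)\,dt,$$

where $\lambda_t=\lambda(Q(t),p)$. It suffices to show that $\ell_g(\lambda_t)\le\log(1+(g-p)\lambda)$.

If $g\ge q$, then $Q(t)\le q$, and $\lambda_t\le\lambda$ by Lemma 2(iii). Since $g>p$, Jensen's bound gives the claim.

If $g<q$, then $Q(t)\ge q$, and Lemma 2(iii) gives $\lambda_t\ge\lambda\ge(g-p)/(p\bar p)$. The derivative

$$\ell_g'(x)=\frac{g-p-p\bar p\,x}{(1+\bar px)(1-px)}$$

is therefore nonpositive on $[\lambda,\lambda_t]$. Hence $\ell_g(\lambda_t)\le\ell_g(\lambda)$, and Jensen's bound again gives the claim. ∎

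### A.4 Proof of Theorem 1

First assume that $G=\varphi(Z)$ takes values in $[\xi,1-\xi]$ for some $\xi>0$. Let $F$ be the distribution function of the reward and $\zeta$ the tie-breaking key. The variable

$$U=F(R-)+\zeta\,\big(F(R)-F(R-)\big)$$

is uniform on $(0,1)$. Almost surely it orders the outputs in the same way as their rewards and keys. Define

$$\eta(u)=\mathbb E[G\mid U=u],\qquad p(u)=u^{-m}\int_0^umv^{m-1}\eta(v)\,dv.$$

Then $p(u)\in[\xi,1-\xi]$ and $p(1)=\pi_m(\varphi)$. The function $p(\cdot)$ is locally Lipschitz on $(0,1]$, with $up'(u)=m(\eta(u)-p(u))$ almost everywhere.

Let $S_n=\hat\pi_{m,n}(\varphi)$ be computed from $n$ outputs. We prove by induction on $n$ that, for all real $q$ and all $u\in(0,1]$,

$$W_n(u,q):=\mathbb P\Big(S_n\ge q,\ \max_{i\le n}U_i\le u\Big)\le u^nV_n(q,p(u)). \tag{A.6}$$

For $q\ge1$ both sides vanish, so let $q<1$.

Suppose $n\ge2$ and the best output has $G=g$. By (2),

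$$S_n=g+\Big(\frac{n-1}n\Big)^m(S'-g),$$

where $S'$ is the same statistic for the other $n-1$ outputs. Thus $S_n\ge q$ exactly when $S'\ge q_g$. Summing over the index of the best output and conditioning on that output gives

$$W_n(u,q)=n\int_0^u\mathbb E\big[W_{n-1}(v,q_G)\,\big|\,U=v\big]\,dv.$$

The induction hypothesis and Lemma 4 now yield

$$W_n(u,q)\le\int_0^unv^{n-1}V_n(q,p(v))\Big[1+\big(\eta(v)-p(v)\big)\lambda(q,p(v))\Big]dv. \tag{A.7}$$

For $n=1$, (A.7) follows directly from Lemma 4, because $W_1(u,q)=\int_0^u\mathbb P(G\ge q\mid U=v)\,dv$.

Each extended branch $J^\pm(q,\cdot)$ is $C^1$ on $(0,1)$. The minimum of two locally Lipschitz functions has, almost everywhere, the derivative of any one that attains it. Therefore, for almost every $v$,

$$\frac d{dv}J(q,p(v))=-\frac{\lambda(q,p(v))}m\,p'(v)=-\frac{(\eta(v)-p(v))\,\lambda(q,p(v))}v.$$

It follows that the integrand in (A.7) is the derivative of $v^nV_n(q,p(v))$. This function tends to $0$ as $v\downarrow0$, so (A.6) holds. Taking $n=N$ and $u=1$ proves the upper tail bound.

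For general $\varphi$, apply this bound to $\xi+(1-2\xi)\varphi$ at the level $\xi+(1-2\xi)q$. The event is unchanged. Let $\xi\downarrow0$ and use the lower semicontinuity of $\mathrm{kl}$. For the lower tail, replace $\varphi$ by $1-\varphi$ and note that (3) is invariant under $(q,p)\mapsto(\bar q,\bar p)$. ∎

## B Bounds for the Estimated Distribution

From here on we allow $m=1$. In that case we call $+$ active when $q\ge1/2$, and $-$ active otherwise. By Lemma 2, the active branch always has the form $L(q_1,p_1)$, where $(q_1,p_1)$ is $(q,p)$ or $(\bar q,\bar p)$, and

$$q_1\ge1/4,\qquad q_1^s\ge1/2. \tag{B.1}$$

Throughout, $t=\epsilon/2$.

### B.1 Proof of Theorem 2

(i) Let $\mathcal S$ be a set of $K$ answers with $\pi_m(\mathcal S)\ge1-\tau$. Then

$$\|\hat\pi_{m,N}-\pi_m\|_1=2\sum_z\big(\pi_m(z)-\hat\pi_{m,N}(z)\big)_+\le2\tau+2\max_{A\subseteq\mathcal S}\big(\pi_m(A)-\hat\pi_{m,N}(A)\big).$$

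By Theorem 1, each of these $2^K$ differences is at least $t$ with probability at most $e^{-NI_m(\epsilon)}$. A union bound and (5) finish the proof.

(ii) Call the numbers $(k/N)^m$, for $0\le k\le N$, *grid points*. Consecutive grid points differ by at most $m/N$. For $X\sim\mathrm{Bin}(N,\alpha)$ and $0<k<N$, Lemma 17.5.1 of Cover and Thomas (2006) gives

$$\mathbb P(X=k)\ge\big(8k(N-k)/N\big)^{-1/2}e^{-N\,\mathrm{kl}(k/N\|\alpha)}.$$

If $x=(k/N)^m\ge1/4$, then $N-k\le(N/m)\log(1/x)\le2N/m$. So, under $T_p$, every grid point $x\in[1/4,1)$ satisfies

$$\mathbb P\big(\hat\pi_{m,N}(z_1)=x\big)\ge\tfrac14\sqrt{m/N}\;e^{-NL(x,p)}. \tag{B.2}$$

Let $p_0=\exp(-(2I_1(\epsilon)+2)/t)$, which is less than $1/4$, and assume $m/N\le p_0/2$. Choose $0<p<q<1$ with $q-p=t$ and $NJ(q,p)\le NI_m(\epsilon)+1$. By (4) and (5),

$$t\log(1/p)-\log2\le\mathrm{kl}(q\|p)\le mJ(q,p)\le2I_1(\epsilon)+1.$$

Hence $p\ge p_0$.

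Fix the branch $\pm$ that is active at $(q,p)$. Choose $q'\in[q-m/N,q]$ so that $q'$ is a grid point if the branch is $+$, and $1-q'$ is a grid point if it is $-$. This grid point lies in $[1/4,1)$. Put $p'=q'-t$, so that $p'\ge p_0/2$.

By Lemma 1 and (B.1), $\lambda^\pm(q,x)\le4/x$ for all $x<q$. So (A.1) gives

$$NJ^\pm(q',p')\le NJ^\pm(q,p')\le NJ(q,p)+\frac Nm\,(p-p')\,\frac8{p_0}\le NI_m(\epsilon)+1+\frac8{p_0}.$$

Apply (B.2) at the chosen grid point, under $T_{p'}$ for the branch $+$ and under $T_{1-p'}$ for the branch $-$. On that event the $\ell_1$ error equals $\epsilon$, which proves (ii). ∎

### B.2 Proof of Theorem 3

We first show that $I_m(\epsilon)$ is nonincreasing in $m$. Take the branch $L(q_1,p_1)$ that is active at $m$, and now let $s$ vary in $(0,1/m]$. Write $q_1=e^{-b}$ and $x=e^{-a}$. Then $L(q_1,p_1)$ is the integral, over $x$ between $p_1$ and $q_1$, of

$$s\,|\Lambda(q_1,x)|=\frac sx\cdot\frac{|1-e^{-s(b-a)}|}{e^{sa}-1}.$$

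Let $\psi(y)=y/(e^y-1)$. This function is decreasing, so $\psi(y)+y=\psi(-y)$ is increasing. Applying $s\,\partial_s$ to the logarithm of the integrand gives

$$1+\psi(sb-sa)-\psi(-sa)\ge1-sb.$$

The right side is positive by (B.1). So this branch decreases when $s$ decreases, and $J_{m'}(q,p)\le J_m(q,p)$ for all $m'\ge m$. The claim about $I_m$ follows.

Next we use the coupling of nested winners, as in Sarkar and Baichoo (2026). For $m\le m'$, the best of $m'$ independent draws occurs among the first $m$ with probability at least $m/m'$. This holds for draws from the instance and for draws from the pool. Hence $\|\pi_m-\pi_{m'}\|_1$ and $\|\hat\pi_{m,N}-\hat\pi_{m',N}\|_1$ are both at most $2(1-m/m')$.

Set $m_0=M$. Let $m_{j+1}$ be the largest integer strictly below $(1-\gamma/4)m_j$, as long as it is positive. Every $m\le M$ lies in some interval $[(1-\gamma/4)m_j,m_j]$. An error of at least $\epsilon+\gamma$ at $m$ then forces an error of at least $\epsilon$ at $m_j$.

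Let $B=NI_M(\epsilon)$. We may assume $B\ge1$, since otherwise the asserted bound exceeds $1$. Monotonicity gives $NI_{m_j}(\epsilon)\ge B$, and (5) gives

$$NI_{m_j}(\epsilon)\ge\frac{BM}{2m_j}\ge\frac B2\Big(1+\frac{j\gamma}4\Big).$$

By Theorem 2(i), the probability in question is at most

$$2^Ke^{-B}\sum_{j\ge0}e^{-(j\gamma/8-1/2)_+}\le2^Ke^{-B}\Big(1+\frac4\gamma+\frac8\gamma\Big).\qquad∎$$

## C Selection Error and Lower Bounds

### C.1 A Two-Point Bound

Fix $a\in(0,1/4]$. For $x,p\in[a,1-a]$, the quantity $|m\,\partial_xL(x,p)|$ is bounded by a constant depending only on $a$. This follows from

$$m\,\partial_xL(x,p)=x^{s-1}\log\frac{x^s(1-p^s)}{p^s(1-x^s)}\qquad\text{and}\qquad1-x\le m(1-x^s)\le\log(1/x).$$

So moving $x$ to an adjacent grid point within this interval changes $NL(x,p)$ by a bounded amount.

The conditional distribution of the data given the count $X$ is the same under all $T_p$. For any test between $T_p$ and $T_{p'}$ and any $k$, the two error probabilities therefore sum to at least the smaller of the two probabilities of $\{X=k\}$.

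Now let $p,p'\in[a,1-a]$ and $x\in[1/2,2/3]$. By (B.2), there is $c_a>0$ such that, whenever $m/N\le c_a$, every test errs under one of $T_p,T_{p'}$ with probability at least

$$c_a\sqrt{m/N}\,\exp\big(-N\max\{L(x,p),L(x,p')\}\big). \tag{C.1}$$

### C.2 Proof of Theorem 4

Put $p=(1-\Delta)/2$. By Lemma 2(i), $J(\frac12,p)=L(\frac12,\bar p)=E_m(\Delta)$.

(i) For each rival answer $z$, let $\varphi$ equal $1$ at $z$, $0$ at the mode, and $1/2$ elsewhere. Then $\pi_m(\varphi)\le p$. If MoB selects $z$, then $\hat\pi_{m,N}(\varphi)\ge1/2$. Apply Theorem 1, the monotonicity of $J$ in its second argument, and a union bound.

(ii) Under $T_{\bar p}$, the mode is $z_1$ and the margin is $\Delta$. Apply (B.2) at the largest grid point strictly below $1/2$, together with the derivative bound of Section C.1.

(iii) The instances $T_p$ and $T_{\bar p}$ have margin $\Delta$ and different modes. Apply (C.1) with $x=1/2$. The exponent there is $J^+(\frac12,p)$, which is at most $\rho(\frac12,p)\,E_m(\Delta)$ by (A.1) and the monotonicity of $\rho$.

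It remains to show that $\rho(\frac12,p)\le A_\Delta$. By (A.2),

$$\rho(\tfrac12,p)\le\frac s{2^s-1}\le\frac1{\log2}.$$

Also, let $d(x,y)$ be the slope of the chord of the concave function $x^s$ between $x$ and $y$. Then

$$\rho(\tfrac12,p)=\frac{d(p,\frac12)}{d(\frac12,\bar p)}\cdot\frac{d(\bar p,1)}{d(p,1)}\le\frac{p^{s-1}}{\bar p^{\,s-1}}\le\frac{1+\Delta}{1-\Delta}.\qquad∎$$

### C.3 Proof of Theorem 5

(i) Let $d=\lfloor K/2\rfloor$ and $h=8\epsilon\le1/2$. For $\omega\in\{\pm1\}^d$, let $\nu_\omega$ give the answers $2j-1$ and $2j$ the masses $(1\pm h\omega_j)/(2d)$.

Define an instance as follows. With probability $1/m$, the answer is drawn from $\nu_\omega$ and the reward is uniform on $(1,2)$. Otherwise the answer is $1$ and the reward is uniform on $(0,1)$. Then $\pi_m$ is a mixture of $\nu_\omega$ and a fixed point mass, with weight $1-(1-1/m)^m\ge1/2$ on $\nu_\omega$.

Sign vectors at Hamming distance at least $d/4$ thus give distributions $\pi_m$ at $\ell_1$ distance at least $2\epsilon$. Within any family with this separation, the estimator identifies $\omega$ with probability at least $1-\delta$. The relative entropy between any two of the data distributions is at most

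$$\frac Nm\,h\log\frac{1+h}{1-h}\le\frac{192N\epsilon^2}m=:B.$$

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). By the Bretagnolle–Huber inequality, the two error probabilities of a test sum to at least $e^{-B}/2$. Applied to $\omega$ and $-\omega$, this gives

$$B\ge\log\frac1{4\delta}\ge\max\Big\{\log2,\ \tfrac13\log\frac1\delta\Big\}.$$

By Fano's inequality, identifying one of $n$ hypotheses requires $B\ge(1-\delta)\log n-\log2$. The Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.7) supplies a $d/4$-separated family with $n\ge e^{d/8}$. Since $B\ge\log2$, we obtain $2B\ge7d/64$. As $d\ge K/3$, the two lower bounds on $B$ prove (i).

(ii) All implied constants below are absolute. Let $\sigma(x)=sx^{s-2}/(1-x^s)$. If $q\ge1/4$ and $|q-x|\le t$, the mean value theorem gives $\Lambda(q,x)=(1+O(t))(q-x)\sigma(x)$. Hence, for $q\ge1/4$ and $|q-p|=t$,

$$mL(q,p)=(1+O(t))\int_p^q(q-x)\,\sigma(x)\,dx. \tag{C.2}$$

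With $\alpha=x^s$ we have $1/\sigma(x)=m\alpha^{2m-1}(1-\alpha)$. So $\sigma$ is minimized at $x_m=(1-\frac1{2m})^m$, which lies in $[1/2,e^{-1/2}]$. By (B.1) and (C.2),

$$mI_m(\epsilon)\ge(1-O(t))\,\sigma(x_m)\,t^2/2.$$

Since $1-x^s\ge s(1-x)$, the derivative

$$(\log\sigma)'(x)=\frac{s-2}x+\frac{sx^{s-1}}{1-x^s}$$

is bounded on $[1/4,3/4]$, uniformly in $m$. So (C.2) also gives

$$mL(x_m,x_m\pm t)=(1+O(t))\,\sigma(x_m)\,t^2/2\le(1+O(t))\,mI_m(\epsilon).$$

The distributions $\pi_m$ under $T_{x_m-t}$ and $T_{x_m+t}$ are at $\ell_1$ distance $2\epsilon$. Choosing the one nearer to the estimate is a test that can fail only if the estimation error is at least $\epsilon$. Applying (C.1) with $x=x_m$ completes the proof. ∎
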